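# Reverse Diffusion Solvers of Optimal Likelihood Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A reverse SDE solver for a diffusion model can be judged by the likelihood it assigns to discrete paths of the forward diffusion. Popov et al. (2022) found the best solver among those that combine the current state, one score value and isotropic Gaussian noise linearly. With $N$ steps, its log-likelihood generally falls short of the ideal value by order $N^{-1}$, and matching full covariance matrices reduces this gap to $N^{-2}$. We remove the restrictions of linearity and Gaussianity and determine the best possible order. With $q$ score calls per step at the current noise level, the minimax gap is of order exactly $N^{-q(q+2)}$, with constants independent of the dimension. Thus one call gives $N^{-3}$, two give $N^{-8}$ and three give $N^{-15}$. If one call must be made at the current state, the optimal exponent is $q^2+q-1$, and it is attained without tail assumptions on the data. Our solvers use neither derivatives of the score nor rejection loops.

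## 1 Introduction

Sampling from a Diffusion Probabilistic Model (DPM) amounts to solving a reverse Stochastic Differential Equation (SDE) whose drift contains the score of the noisy data (Song et al., 2021). Calls of the score network dominate the cost. It is therefore natural to ask how accurate a solver can be when each step has a fixed budget of calls.

Theorem 1 of Popov et al. (2022) answers this question within a class of one-call solvers that have three scalar coefficients per step. For an exact score, it identifies the coefficients that maximize the likelihood of forward paths. It also shows that the resulting solver is exact for constant and isotropic Gaussian data. Later work improved the order of convergence by using covariance matrices (Akhtar et al., 2026), higher posterior moments (Reeves & Pfister, 2025) or scores at perturbed points (Li et al., 2024; Wu et al., 2024; Li & Cai, 2024). To our knowledge, the best order achievable with a given budget was unknown even for a single call.

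We study the same likelihood criterion over all Markov solvers that call the current score $q$ times per step. The optimal order turns out to be quadratic in $q$. Our solver estimates the density of the true transition at a Gaussian proposal, using a cubature rule whose nodes have few distinct coordinates. It then keeps the proposal or replaces it once. For the matching lower bound, we construct perturbations of the data distribution that $q$ calls cannot detect.

Section 2 defines the model and reviews related solvers. Section 3 presents the new solver and the main theorem, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Diffusion model and solvers

### 2.1 Forward diffusion

We consider the Variance Preserving diffusion in $\mathbb R^n$,

$$dX_t=-\tfrac12\beta_tX_t\,dt+\sqrt{\beta_t}\,dW_t,\qquad t\in[0,1],$$

with a continuous positive schedule $\beta$. The data are $X_0=U+\delta\xi_0$, where $U\sim\mu$ and $\xi_0\sim\mathcal N(0,I)$ are independent and $\delta>0$ is known. Up to rescaling, this is the usual device of stopping the reverse diffusion early. Put

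$$\gamma_t=e^{-\frac12\int_0^t\beta_u du},\qquad \lambda_t=(\gamma_t^{-2}-1+\delta^2)^{-1},\qquad Y_t=\lambda_tX_t/\gamma_t .$$

The process $X_t/\gamma_t-U$ is a Brownian motion evaluated at time $1/\lambda_t$. By time inversion, $Y_t=\lambda_tU+B_{\lambda_t}$ for a Brownian motion $B$ independent of $U$. These are the standard stochastic localization coordinates (see Reeves & Pfister, 2025).

The posterior law of $U$ given $Y_t=y$ is

$$\nu_{t,y}(du)\propto e^{y\cdot u-\lambda_t|u|^2/2}\mu(du). \tag{1}$$

Let $m_t(y)$ be its mean and $p_t$ the density of $X_t$. By Tweedie's formula,

$$m_t(y)=x/\gamma_t+(\gamma_t/\lambda_t)\nabla\log p_t(x),\qquad x=\gamma_ty/\lambda_t .$$

A call of the optimally trained score network is therefore equivalent to a call of $m_t$.

Let $h=1/N$ and $\Delta_t=\lambda_{t-h}-\lambda_t$ for $t=h,2h,\dots,1$. Each $\Delta_t$ lies between two positive multiples of $h$ that depend only on $\beta$ and $\delta$. Within a step we write $\varepsilon=\sqrt{\Delta_t}$. The sequence $Y_1,Y_{1-h},\dots,Y_0$ is a Markov chain with transitions

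$$y\longmapsto y+\Delta_tU'+\varepsilon\xi,\qquad U'\sim\nu_{t,y},\quad \xi\sim\mathcal N(0,I)\ \text{ independent}. \tag{2}$$

### 2.2 Solvers

In the step from state $y$ at time $t$, a **$q$-call solver** draws a fresh random seed, evaluates $m_t$ at no more than $q$ adaptively chosen points, and outputs the next state. Its rules are arbitrary measurable functions that depend on $\mu$ only through the answers. The solver is **anchored** if its first call is $m_t(y)$.

We start the solver from $\hat Y_1\sim\operatorname{Law}(Y_1)$ and define the **likelihood gap**

$$\mathcal D_N=\mathrm{KL}\big(\operatorname{Law}(Y_1,Y_{1-h},\dots,Y_0)\,\big\|\,\operatorname{Law}(\hat Y_1,\hat Y_{1-h},\dots,\hat Y_0)\big).$$

This is the amount by which the expected log-likelihood of forward paths under the solver falls short of its ideal value. Minimizing it is the criterion of Popov et al. (2022). The gap is the same in $X$ and $Y$ coordinates, and it bounds the KL error of the final sample. By the chain rule, it is the sum of the expected one-step divergences. Starting from a Gaussian prior adds a term that does not depend on the solver.

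We also consider solvers that call $m_{t'}$ at times $t'\ne t$. Write the $i$-th call as being made at the point $y+\varepsilon z_i$ and at the time with $\lambda_{t'}=\lambda_t+\varepsilon^2\tau_i$. Let $G_i$ be $\varepsilon$ times the answer, and write the output as $y+\varepsilon v$. If $\omega$ is the seed used to choose the calls, the step defines functions

$$(\tau_i,z_i)=Z_i(G_1,\dots,G_{i-1},\omega),\qquad \Psi(G_1,\dots,G_q,\omega)=\mathbb E[e^{\mathrm i v_1}\mid G_1,\dots,G_q,\omega].$$

Call the solver **regular** if $Z_i(\cdot,\omega)$ and $\Psi(\cdot,\omega)$ are smooth on $\{\max_j|G_j|\le1\}$ and every moment of each of their $C^k$ norms there is bounded uniformly in $N$, $t$ and $|y|\le1$. Explicit stochastic Runge–Kutta schemes with Gaussian increments and bounded, possibly random, coefficients are regular. So is the solver of Section 3.

### 2.3 Related solvers

In our coordinates, the solver of Popov et al. (2022) has transition

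$$\mathcal N\Big(y+\Delta_tm_t(y),\ \big(\Delta_t+\tfrac1n\Delta_t^2\,\mathbb E\operatorname{Tr}\operatorname{Var}(U\mid Y_t)\big)I\Big). \tag{3}$$

The same variance appears in Bao et al. (2022).

Two results on $\mathcal D_N$ are closest to ours. Akhtar et al. (2026) prove a dimension-free $O(N^{-2})$ bound for bounded data, using the full posterior covariance. Reeves & Pfister (2025) obtain $O(N^{-k})$ under the tail condition we use below. Their constants depend on the dimension, and they assume access to a sampler that matches $k$ posterior moments.

For the KL error of the final sample, Li et al. (2024) and Wu et al. (2024) obtain $\tilde O(N^{-2})$ with one call per step, and Li & Cai (2024) obtain $\tilde O(N^{-4})$ with three. Jiao & Li (2024) obtain $\tilde O(N^{-3})$ with a randomized scheme organized in rounds of many calls.

A different line of work bounds the total number of calls and reaches polylogarithmic dependence on the accuracy (Chen et al., 2026a;b). Those samplers use rejection procedures whose number of calls per step is not bounded by a constant. Our result concerns a fixed budget per step and does not improve their total complexity bounds.

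Several of our tools come from earlier work.

- Estimating an exponential by random products is the idea of the Poisson estimator (Beskos et al., 2006). Chen et al. (2026a) apply it to path integrals of the score.
- Producing a drift by choosing between Gaussian increments resembles the Barker proposal (Livingstone & Zanella, 2022).
- The degree bound in Appendix A also follows from the Kleitman–Lovász theorem (Lovász, 1994). We give a direct proof.
- The lower bounds use differential operators that annihilate a class of functions, as in ridge approximation (Lin & Pinkus, 1993), and the classical Wronski map (Eisenbud & Harris, 1983).

## 3 SDE solver of optimal order

Fix $q\ge1$. Let $a=1$ for anchored solvers and $a=0$ for general ones, and put

$$p=q-a,\qquad D=(p+1)(p+1+a)=\begin{cases}(q+1)^2,&a=0,\\ q(q+1),&a=1,\end{cases}\qquad r=D-1 .$$

The solver has three ingredients, all depending only on $q$ and $a$.

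The first is a cubature rule. For each $k=1,\dots,r$, Lemma 1 in Appendix A provides weights $c(x)$ on a finite set $\mathcal X_k\subset[0,1]^k$ of points **with at most $p$ distinct coordinates** such that

$$\sum_{x\in\mathcal X_k}c(x)f(x)=\int_{[0,1]^k}f(x)\,dx \tag{4}$$

for every symmetric polynomial $f$ of degree at most $r-k$ that is divisible by $(x_1\cdots x_k)^a$.

The second is a set of extrapolation weights $d_l=(-1)^l\binom{L+1}{l+1}$, where $l=0,\dots,L$ and $L=\lfloor r/2\rfloor$. The $(L+1)$-th finite difference of a polynomial $f$ of degree at most $L$ vanishes, so

$$\sum_{l=0}^Ld_lf(l)=f(-1). \tag{5}$$

The third is a smooth compactly supported function $\chi:\mathbb R\to[-\frac14,\frac14]$ with $\chi(x)=x$ for $|x|\le\frac18$.

Let $A=\sum_{l,k}\sum_{x\in\mathcal X_k}|d_lc(x)|/k!$. One step from the state $y$ proceeds as follows.

1. Put $\bar m=m_t(y)$ if $a=1$, and $\bar m=0$ if $a=0$.
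2. Independently draw $\xi,\xi',\zeta\sim\mathcal N(0,I)$ and a triple $(l,k,x)$ with probability $|d_lc(x)|/(k!A)$. Put $e_l=\xi+\sqrt l\,\zeta$.
3. Compute the following number, with the convention $T=0$ if $A=0$:
$$T=A\operatorname{sign}(d_lc(x))\prod_{i=1}^k\Big[\varepsilon\,e_l\cdot\big(m_t(y+\varepsilon x_ie_l)-\bar m\big)\Big]. \tag{6}$$
4. With probability $\frac12+\chi(T)$, output $y+\Delta_t\bar m+\varepsilon\xi$. Otherwise output $y+\Delta_t\bar m+\varepsilon\xi'$.

Since $x$ has at most $p$ distinct coordinates, the step makes at most $p+a=q$ calls. They can all be made in parallel.

For $R>0$, let $\mathcal P_R$ be the set of laws $\mu$ with $\mathbb E\,e^{|U|^2/R^2}\le2$. It contains every law supported in the ball of radius $R/2$ about the origin.

**Theorem 1.** *Let $q,n,N\ge1$ and $a\in\{0,1\}$. There is a constant $C_q$, depending only on $q$, for which the following statements hold.*

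*(i) For every $\mu\in\mathcal P_R$, the solver above satisfies*
$$\mathcal D_N\le C_q\sum_t(R^2\Delta_t)^D=O(N^{-r}).$$

*(ii) If $a=1$, then for every probability measure $\mu$ it satisfies*
$$\mathcal D_N\le C_q\sum_t(n\Delta_t/\lambda_t)^D=O(N^{-r}).$$
*Moreover, it is exact when $X_0$ is Gaussian with covariance $\delta^2I$ and any mean.*

*(iii) There is $c>0$, depending only on $q,R,\beta,\delta$, such that every $q$-call solver (anchored if $a=1$) satisfies*
$$\sup_{\mu\in\mathcal P_R}\mathcal D_N\ge cN^{-r}.$$

*(iv) Let $n\ge2$ and allow calls at arbitrary times. For $q=1$, the bound in (iii) still holds for every solver. For any $q$, it holds for every regular solver and all large $N$, with $c$ depending also on $n$ and the solver.*

Parts (i) and (ii) are proved in Appendix B, part (iii) in Appendices C and D, and part (iv) in Appendix E.

Together, (i) and (iii) show that the minimax gap over $\mathcal P_R$ has order exactly $N^{-q(q+2)}$, uniformly in the dimension. For anchored solvers it has order exactly $N^{-(q^2+q-1)}$. The lower bound allows adaptive calls and knowledge of $R$, while our solver uses neither. It also does not need the variance statistic in (3).

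The upper bounds are proved one step at a time, so they hold on any time grid. They also hold for $\delta=0$ on every step except the last. For constant $X_0$, the anchored solver is exact if that last step outputs the posterior mean. Both exactness statements of Popov et al. (2022) are therefore retained.

## 4 Examples

Table 1 lists the optimal orders. With one call, moving the call away from the current state raises the best order from one to three.

**Table 1.** Optimal exponent $r$ in $\mathcal D_N\asymp N^{-r}$.

| Calls per step | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Anchored solvers | 1 | 5 | 11 | 19 |
| General solvers | 3 | 8 | 15 | 24 |

### 4.1 One call

For $a=1$ we have $T=0$, and our solver is (3) without its data-dependent variance term.

Keeping that term does not improve the order. Take $n=2$ and $U=(U_1,0)$ with $U_1\sim\mathcal N(0,1)$, so that $\mu\in\mathcal P_2$. The true transition has covariance $\Delta_t\operatorname{diag}(1+x,1)$, where $x=\Delta_t/(1+\lambda_t)$. Its divergence from (3) is
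$$\log(1+x/2)-\tfrac12\log(1+x)=x^2/8+O(x^3).$$
Hence (3) has $\mathcal D_N\asymp N^{-1}$ on this example.

For $a=0$ we have $r=3$ and $(d_0,d_1)=(2,-1)$. For $k=1$, take Simpson's rule, with nodes $0,\frac12,1$ and weights $\frac16,\frac23,\frac16$. For $k=2,3$, take the single node $(\frac12,\dots,\frac12)$ with weight $1$. This gives $A=5$ and a third-order solver with the same number of calls as (3).

### 4.2 Two calls

For $a=1$ we have $r=5$ and $(d_0,d_1,d_2)=(3,-3,1)$. For $k=1$, take the three-point Gauss rule. For $k=2$, condition (4) involves only $x_1x_2$ and $x_1x_2(x_1+x_2)$, whose integrals are $\frac14$ and $\frac13$. The node $(\frac23,\frac23)$ with weight $\frac9{16}$ reproduces both. No nodes are needed for $k\ge3$. The resulting solver has $\mathcal D_N=O(N^{-5})$ for every $\mu$.

## 5 Conclusion

We have extended the likelihood optimization of Popov et al. (2022) from linear Gaussian steps to arbitrary Markov steps with a fixed number of score calls, and found the optimal order for every budget.

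The optimality concerns the order in $N$. We have not optimized the constants, and we make no claim about performance with very few steps or with an inexact score. When calls at other times are allowed, we leave the lower bound open for $n=1$ and for irregular solvers with $q\ge2$.

## Appendix A. Cubature with few distinct coordinates

**Lemma 1.** *For each $k=1,\dots,r$ there is a rule (4) whose nodes have at most $p$ distinct coordinates.*

*Proof.* Let $\mathcal F$ be the finite-dimensional space of polynomials for which (4) is required. Let $\mathcal V\subset[0,1]^k$ be the set of admissible nodes. It suffices to show that any $f\in\mathcal F$ vanishing on $\mathcal V$ is zero, because evaluations at points of $\mathcal V$ then span the dual of $\mathcal F$.

For $k\le p$, the set $\mathcal V$ is the whole cube and the claim is clear. Let $k\ge p+1$ and write $f=(x_1\cdots x_k)^ag$. Then $g$ is symmetric and
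$$\deg g\le r-(1+a)(p+1)=p(p+1)-1. \tag{7}$$
For $p=0$ this forces $g=0$.

Let $p\ge1$. The points of $\mathbb R^k$ with at most $p$ distinct coordinates form a union of linear subspaces. Each meets $(0,1)^k$ in a nonempty relatively open set, so $g$ vanishes on all of them.

Suppose $g\ne0$. Choose a point where $g\neq0$ with the smallest possible number $j$ of distinct coordinates, so that $j\ge p+1$. Let $k_1,\dots,k_j$ be their multiplicities. Define $F(z_1,\dots,z_j)$ by evaluating $g$ with each $z_i$ repeated $k_i$ times. Then $F\ne0$, and $F$ vanishes on the hyperplane $z_1=z_2$ by the minimality of $j$.

At a point of this hyperplane, the partial derivatives of $g$ in the $k_1+k_2$ merged variables have a common value $d$, by symmetry. Differentiating along the hyperplane gives
$$0=(\partial_1+\partial_2)F=(k_1+k_2)d.$$
Hence $\partial_1F=k_1d=0$ there, and $(z_1-z_2)^2$ divides $F$. The same holds for every pair of variables. Thus $\deg g\ge j(j-1)\ge p(p+1)$, contradicting (7). ∎

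## Appendix B. Proof of Theorem 1, parts (i) and (ii)

Both parts rest on a one-step estimate. In this appendix, $C$ denotes constants that depend only on $q$.

**Lemma 2.** *Fix a step, and let $\bar U=U-\bar m$, with $\bar m$ computed at $y=Y_t$. If $\mathbb E\,e^{|\bar U|^2/R^2}\le2$, the expected KL divergence of the true transition from the solver's transition is at most $C(\varepsilon R)^{2D}$.*

*Proof.* Write $\langle\cdot\rangle$ for integration of $U$ against $\nu_{t,y}$. The expectation $\mathbb E$ includes $y=Y_t$ and the solver's independent randomness.

**Transition densities.** Write the next state as $y+\Delta_t\bar m+\varepsilon v$. By (2), the true density of $v$ relative to $\mathcal N(0,I)$ is
$$\rho(v)=\big\langle e^{\varepsilon v\cdot\bar U-\varepsilon^2|\bar U|^2/2}\big\rangle .$$
Put $\bar T(v)=\mathbb E[\chi(T)\mid y,\xi=v]$. The solver's relative density is
$$\hat\rho(v)=\big(\tfrac12+\bar T(v)\big)+\big(\tfrac12-\mathbb E_\xi\bar T(\xi)\big)\ge\tfrac12 .$$

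Let $P=4rD$ and $\alpha=1/(P\sqrt{L+1})$. By convexity of KL and $\hat\rho\ge\frac12$, the expected divergence is at most
$$\tfrac12\varepsilon^2\mathbb E|\bar U|^2+\log2\le\tfrac12\varepsilon^2R^2+\log2.$$
This proves the lemma when $\varepsilon R>\alpha/2$. Assume from now on that $\varepsilon R\le\alpha/2$.

KL is bounded by the chi-squared divergence, and $\rho-\hat\rho$ equals $\rho-1-\bar T$ minus its Gaussian mean. The expected divergence is therefore at most
$$2\,\mathbb E\big(\rho(\xi)-1-\bar T(\xi)\big)^2 . \tag{8}$$

**Hermite expansion.** Define polynomials $H_j$ by
$$e^{sv\cdot u-s^2|u|^2/2}=\sum_{j\ge0}\frac{s^j}{j!}H_j(v,u).$$
For fixed $u$, the variables $H_j(\xi,u)$ are orthogonal, with second moments $j!\,|u|^{2j}$. Let $\rho_r(v)=\sum_{j\le r}\varepsilon^j\langle H_j(v,\bar U)\rangle/j!$. By Jensen's inequality and $\varepsilon R\le1$,
$$\mathbb E\big(\rho(\xi)-\rho_r(\xi)\big)^2\le\sum_{j\ge D}\frac{\varepsilon^{2j}\,\mathbb E|\bar U|^{2j}}{j!}\le2(\varepsilon R)^{2D}. \tag{9}$$

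**Taylor coefficients of the estimator.** For $e\in\mathbb R^n$, formula (1) gives
$$f_e(s):=e\cdot\big(m_t(y+se)-\bar m\big)=\frac d{ds}\log\big\langle \exp(s\,e\cdot\bar U)\big\rangle .$$
Consequently
$$\big\langle \exp(s\,e\cdot\bar U)\big\rangle-1=\sum_{k\ge1}\frac{s^k}{k!}\int_{[0,1]^k}\prod_{i=1}^kf_e(sx_i)\,dx .$$
Compare this with
$$S_e(s)=\sum_{k=1}^r\frac{s^k}{k!}\sum_{x\in\mathcal X_k}c(x)\prod_{i=1}^kf_e(sx_i).$$

The coefficient of $s^j$ in $\prod_if_e(sx_i)$ is a homogeneous symmetric polynomial of degree $j$ in $x$. If $a=1$, it is divisible by $x_1\cdots x_k$, because $f_e(0)=0$. Rule (4) applies to it whenever $j+k\le r$. Hence the Taylor polynomial of $S_e$ of degree $r$ at zero is
$$\sum_{j=1}^r\frac{s^j}{j!}\langle(e\cdot\bar U)^j\rangle .$$

Next, $\mathbb E_\zeta\exp(s\,e_l\cdot u)=\exp(s\,\xi\cdot u+ls^2|u|^2/2)$. Thus $\mathbb E_\zeta(e_l\cdot u)^j$ is a polynomial in $l$ of degree at most $j/2$, and its value at $l=-1$ is $H_j(\xi,u)$. By (6), $\mathbb E[T\mid y,\xi]=\sum_ld_l\,\mathbb E_\zeta S_{e_l}(\varepsilon)$. Taylor's theorem and (5) now give
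$$\big|\mathbb E[T\mid y,\xi]-(\rho_r(\xi)-1)\big|\le C\varepsilon^D\sum_l\mathbb E_\zeta\sup_{0\le s\le\varepsilon}\big|S_{e_l}^{(D)}(s)\big| . \tag{10}$$

**Remainders.** Put $\Gamma_l=\langle\exp(\alpha|e_l\cdot\bar U|/R)\rangle\ge1$. Given $\bar U$, the variable $e_l\cdot\bar U$ is centered Gaussian with variance $(1+l)|\bar U|^2$. By Jensen's inequality and the choice of $\alpha$,
$$\mathbb E\,\Gamma_l^P\le2\,\mathbb E\exp\frac{P^2\alpha^2(1+l)|\bar U|^2}{2R^2}\le4 . \tag{11}$$

The derivative $f_{e_l}^{(j)}(s)$ is the $(j+1)$-th cumulant of $V=e_l\cdot\bar U$ under the posterior tilted by $e^{sV}$. A cumulant is bounded by a constant times the absolute moment of the same order. Also, $\langle e^{sV}\rangle^{-1}\le\langle e^{-sV}\rangle$. So for $j\le D$ and $0\le s\le\varepsilon\le\alpha/(2R)$,
$$|f^{(j)}_{e_l}(s)|\le C\big\langle|V|^{j+1}e^{s|V|}\big\rangle\big\langle e^{-sV}\big\rangle\le CR^{j+1}\Gamma_l^2 .$$

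For $x\in[0,1]$, the $j$-th derivative of $s\mapsto sf_{e_l}(sx)$ is therefore at most $CR^j\Gamma_l^2$ in absolute value. The function itself is at most $C\varepsilon R\,\Gamma_l^2$. Each product in $S_{e_l}$ or $T$ has between $1$ and $r$ such factors, so
$$\sup_{0\le s\le\varepsilon}|S^{(D)}_{e_l}(s)|\le CR^D\Gamma_l^{2r},\qquad |T|\le C\varepsilon R\max_l\Gamma_l^{2r}.$$

By (11), the left side of (10) has mean square at most $C(\varepsilon R)^{2D}$. Since $|T-\chi(T)|\le C|T|^D$, inequality (11) also gives
$$\mathbb E\big(T-\chi(T)\big)^2\le C(\varepsilon R)^{2D}.$$
These two estimates and (9) bound (8) by $C(\varepsilon R)^{2D}$. ∎

*Proof of parts (i) and (ii).* For $a=0$, sum Lemma 2 over the steps.

Let $a=1$, and suppose that $U-V$ is a function of $Y_t$ for some random vector $V$. Then $\bar U=V-\mathbb E[V\mid Y_t]$. The Cauchy–Schwarz and Jensen inequalities give, for any $R'>0$,
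$$\mathbb E\,e^{|\bar U|^2/(2R')^2}\le\mathbb E\,e^{|V|^2/R'^2}.$$
Taking $V=U$ and $R'=R$ proves (i).

For (ii), take $V=U-Y_t/\lambda_t\sim\mathcal N(0,I/\lambda_t)$ and $R'^2=4n/\lambda_t$. The right side is then $(1-\frac1{2n})^{-n/2}\le2$, so Lemma 2 applies with $R^2=16n/\lambda_t$.

Finally, if $U$ is constant, then $m_t\equiv U$ and $T=0$. The solver's transition is then (2). ∎

## Appendix C. Reduction to invisible perturbations

Fix distinct points $u_0,\dots,u_J$ of norm at most $R/2$ in the span of the first $n_0\le2$ coordinate vectors. For $\ell\in\mathbb R^J$, let $\nu_\ell\in\mathcal P_R$ give these points weights proportional to $1,e^{\ell_1},\dots,e^{\ell_J}$.

By (1), every posterior of such a law belongs to the same family, with its parameter translated by a continuous function of $(t,y)$. At a given $(t,y)$, the posterior determines both the true transition and all possible answers. The one-step divergence is thus a function $k_{t,y}(\ell)$ of the posterior parameter.

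Draw the parameter of $\mu$ from $\mathcal N(0,I)$. The posterior parameter and the first $n_0$ coordinates of $Y_t$ then have a positive joint density, continuous in all arguments including $t\in[0,1]$. The other coordinates of $Y_t$ are independent of them. Since a supremum is at least an average, every compact $K\subset\mathbb R^J$ satisfies
$$\sup_{\mu\in\mathcal P_R}\mathcal D_N\ge c_K\sum_t\inf_y\int_Kk_{t,y}(\ell)\,d\ell , \tag{12}$$
where $c_K>0$ does not depend on $n$ or $N$. The infimum may be restricted to $|y|\le1$ if $c_K$ is allowed to depend on $n$.

By convexity, $\sum_t\Delta_t^D\ge(\lambda_0-\lambda_1)^DN^{-r}$. It therefore suffices to bound the integral in (12) below by $c\,\varepsilon^{2D}$.

Write the next state as $y+\varepsilon v$ and fix $\theta\in\mathbb R^n$. Let $\psi_\ell$ and $\hat\psi_\ell$ be the expectations of $e^{\mathrm i\theta\cdot v}$ under the true transition and the solver's transition. By (2) and Pinsker's inequality,
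$$\psi_\ell=e^{-|\theta|^2/2}\int e^{\mathrm i\varepsilon\theta\cdot u}\nu_\ell(du),\qquad |\psi_\ell-\hat\psi_\ell|^2\le2k_{t,y}(\ell). \tag{13}$$

Let $\Phi_z(\ell)$ be the mean of $\nu_\ell$ tilted by $e^{z\cdot u}$. This is the answer to the call $m_t(y+z)$. Call a bounded, compactly supported real function $\sigma$ on $\mathbb R^J$ **invisible** if the signed measure $\sigma(\ell)d\ell$ has zero image under $(\Phi_{z_1},\dots,\Phi_{z_q})$ for all fixed $z_1,\dots,z_q$, where $z_1=0$ if $a=1$.

**Lemma 3.** *Suppose that $\sigma$ is invisible and that $\nu_\sigma=\int\nu_\ell\,\sigma(\ell)d\ell$ has a nonzero moment of order at most $D$. Let $K=\operatorname{supp}\sigma$. Then every $q$-call solver, anchored if $a=1$, satisfies $\int_Kk_{t,y}\,d\ell\ge c\,\varepsilon^{2D}$. The constant $c>0$ does not depend on the solver or on $t,y,n,N$.*

*Proof.* We first show that adaptivity does not help. Fix the seed, and let $A_1(\ell),\dots,A_q(\ell)$ be the answers. We claim that $\sigma\,d\ell$ has zero image under
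$$(A_1,\dots,A_j,\Phi_{z_{j+1}},\dots,\Phi_{z_q})$$
for every $j=a,\dots,q$ and all fixed $z_{j+1},\dots,z_q$.

For $j=a$ this is the hypothesis. Suppose it holds for some $j<q$, and let the next displacement be $\pi(A_1,\dots,A_j)$. If $\pi$ takes finitely many values, splitting according to its value proves the claim for $j+1$. In general, approximate $\pi$ pointwise by such functions. Since $\Phi_z$ is continuous in $z$, dominated convergence shows that the Fourier transform of the image measure remains zero.

Taking $j=q$ and averaging over the seed gives $\int\hat\psi_\ell\,\sigma(\ell)d\ell=0$.

By polarization, some vector $\theta_0$ satisfies $\int(\theta_0\cdot u)^j\nu_\sigma(du)\ne0$ for some $j\le D$. The entire function $s\mapsto\int e^{\mathrm is\theta_0\cdot u}\nu_\sigma(du)$ then vanishes at zero to order at most $D$. Its modulus is therefore at least $cs^D$ on some interval $[0,s_0]$.

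Take $\theta=s_0\theta_0/\sqrt{\lambda_0}$. Since $\varepsilon\le\sqrt{\lambda_0}$, (13) and the Cauchy–Schwarz inequality give
$$c'\varepsilon^D\le\Big|\int(\psi_\ell-\hat\psi_\ell)\sigma(\ell)d\ell\Big|\le\|\sigma\|_{L^2}\Big(2\int_Kk_{t,y}\,d\ell\Big)^{1/2}.\qquad∎$$

## Appendix D. Proof of Theorem 1, part (iii)

The invisible function is built from the following algebraic fact.

**Lemma 4.** *There are a nonempty open set $\mathcal B\subset\{b\in\mathbb R^D:1<b_1<\dots<b_D\}$ and smooth maps $V_1,\dots,V_D:\mathcal B\to\mathbb C^{(p+1)\times(p+1)}$ with the following properties. For every $b\in\mathcal B$, the function*
$$Q(w)=\sum_{j=1}^D\frac{V_j(b)}{w+b_j}$$
*satisfies $Q(0)=I$ and, away from its poles, $\operatorname{rank}Q'(w)\le1$. If $a=1$, it also satisfies $Q'(0)=0$.*

*Proof.* For $M\in\mathbb C^{(p+1+a)\times(p+1)}\cong\mathbb C^D$, define
$$f_k(w)=w^{p+1+a+k}+\sum_{i=0}^{p+a}w^iM_{ik},\qquad k=0,\dots,p .$$
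Their Wronskian matrix is
$$\mathsf W(w)=\big(f_k^{(j)}(w)\big)_{j,k=0}^p=F(w)+H(w)M,$$
where $H_{ji}(w)=(w^i)^{(j)}$ and $F(w)=O(w^{1+a})$ as $w\to0$.

Suppose $p+1$ polynomials have distinct degrees. By the Vandermonde formula, the degree of their Wronskian is the sum of these degrees minus $p(p+1)/2$. The same statement holds for distinct orders of vanishing at zero. Hence $\det\mathsf W$ is a fixed nonzero constant times a monic polynomial of degree $D$. The lower coefficients of this polynomial define a polynomial map $\mathbb C^D\to\mathbb C^D$.

The fibre of this map over $w^D$ is $\{0\}$. Indeed, the span of the $f_k$ has a basis with distinct orders of vanishing at zero, all at most $2p+1+a$. The Wronskian vanishes to order $D$ only if these orders are $p+1+a,\dots,2p+1+a$. Every $f_k$ is then divisible by $w^{p+1+a}$, so $M=0$.

A polynomial map $\mathbb C^D\to\mathbb C^D$ with a nonempty finite fibre is dominant, by the fibre dimension theorem. By Chevalley's theorem and generic smoothness, every point outside some algebraic hypersurface is then an attained regular value. A nonzero polynomial in $b$ cannot vanish on a real open set. We can thus choose $1<b_1<\dots<b_D$ for which $\prod_j(w+b_j)$ is such a value. Its roots are simple, so the inverse function theorem makes $M\mapsto b$ a local biholomorphism. Restricting the inverse to real $b$ gives $\mathcal B$ and a smooth map $M(b)$.

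Logarithmic differentiation of $\det\mathsf W$ with respect to $M_{ik}$ gives
$$(\mathsf W^{-1}H)_{ki}=\sum_j\frac{\partial b_j/\partial M_{ik}}{w+b_j}.$$
Hence
$$Q:=\mathsf W^{-1}HM=I-\mathsf W^{-1}F$$
has the required form. Since $\mathsf W(0)$ is invertible, $Q=I+O(w^{1+a})$. This proves the claims about $Q(0)$ and $Q'(0)$.

Finally, $Q'=\mathsf W^{-1}(H'-\mathsf W'\mathsf W^{-1}H)M$. For $j<p$, row $j$ of $\mathsf W'$ is row $j+1$ of $\mathsf W$, and the same is true of $H$. So all rows of $H'-\mathsf W'\mathsf W^{-1}H$ except the last vanish, and $\operatorname{rank}Q'\le1$. ∎

*Proof of part (iii).* Let $\varrho=R/(2D)$ and $u_j=(j\varrho,0,\dots,0)$ for $j=0,\dots,D$. For $b\in\mathcal B$, consider the posterior under which $U_1/\varrho$ is a sum of independent Bernoulli variables with parameters $1/b_j$. Its generating function is
$$\mathbb E(1+w)^{U_1/\varrho}=\prod_{j=1}^D(1+w/b_j).$$
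The roots are simple and ordered, so $b\mapsto\ell$ is a diffeomorphism onto an open subset of $\mathbb R^D$. The only nonzero coordinate of the answer $\Phi_z$ is
$$\varrho(1+w)\sum_j\frac1{w+b_j},\qquad w=e^{z\cdot u_1}-1>-1. \tag{14}$$

Define the differential operator
$$\mathsf P=\det\Big(\sum_jV_j(b)\,\partial_{b_j}\Big),$$
with all coefficients placed to the left of the derivatives. Since $(w+b_j)^2Q'(w)\to-V_j$ as $w\to-b_j$, each $V_j$ has rank at most one. The determinant is therefore affine in each $\partial_{b_j}$, so no variable is differentiated twice. For any additive function $\phi(b)=\sum_j\phi_j(b_j)$, it follows that
$$\mathsf Pe^{\phi}=\det\Big(\sum_jV_j\,\phi_j'(b_j)\Big)e^\phi . \tag{15}$$

We apply (15) twice. First, let $w_1,\dots,w_q$ correspond to $q$ fixed calls, and take
$$\phi=\mathrm i\sum_{k=1}^q\eta_k\sum_j\frac1{w_k+b_j},\qquad\eta\in\mathbb R^q.$$
The matrix in (15) is $\mathrm i\sum_k\eta_kQ'(w_k)$. If $a=1$, then $w_1=0$ and the first term vanishes. In both cases the matrix has size $p+1$ and rank at most $p$. Thus $\mathsf Pe^\phi=0$.

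Second, take $e^\phi=\Theta(b):=\prod_jb_j^{-1}$. The matrix is now $-Q(0)=-I$, so $\mathsf P\Theta=(-1)^{p+1}\Theta$.

Choose a nonzero $\chi_0\ge0$ in $C_c^\infty(\mathcal B)$, and let $\mathsf P^{\top}$ be the formal transpose of $\mathsf P$. By the first computation and integration by parts, the image of $\mathsf P^\top\chi_0\,db$ under the $q$ answers (14) has zero Fourier transform. This image is therefore zero, and so is its real part. Hence $\sigma\,db=\operatorname{Re}(\mathsf P^\top\chi_0)\,db$, written in the coordinates $\ell$, has an invisible density.

By the second computation,
$$\int\Theta\,\sigma\,db=(-1)^{p+1}\int\Theta\chi_0\,db\ne0.$$
Since $\Theta=\mathbb E\binom{U_1/\varrho}{D}$ is the expectation of a polynomial of degree $D$, the measure $\nu_\sigma$ has a nonzero moment of order at most $D$. Lemma 3 and (12) complete the proof. ∎

## Appendix E. Proof of Theorem 1, part (iv)

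### E.1 One call

An anchored one-call solver can only call $m_t(y)$, so it is covered by (iii). Let $a=0$, so that $D=4$.

Put $\varrho=R/2$ and use the vertices of a regular octagon,
$$u_j=\varrho\big(\cos\tfrac{\pi j}4,\ \sin\tfrac{\pi j}4,\ 0,\dots,0\big),\qquad j=0,\dots,7.$$
These points have equal norms, so (1) does not depend on $t$. On this family, a call at any time can be replaced by a call of $m_t$. It thus suffices to verify the hypotheses of Lemma 3.

Describe the posterior by unnormalized weights $b\in(0,\infty)^8$, and let
$$\mathsf P=\sum_{j=0}^3(-1)^j\partial_{b_j}\partial_{b_{j+4}}.$$
The answer $\Phi_z$ is a function of the three linear forms $\sum_jb_je^{z\cdot u_j}(1,u_j)$, where we regard $u_j$ as a planar vector. Any linear combination of these forms is $\sum_jb_j\eta_j$ with $\eta_j=e^{z\cdot u_j}(\alpha+\theta\cdot u_j)$ for some scalar $\alpha$ and vector $\theta$. We have
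$$\sum_{j=0}^3(-1)^j\eta_j\eta_{j+4}=\sum_{j=0}^3(-1)^j\big(\alpha^2-(\theta\cdot u_j)^2\big)=0,$$
because $u_{j+4}=-u_j$ and both $(u_0,u_2)$ and $(u_1,u_3)$ are orthogonal pairs of length $\varrho$. Therefore $\mathsf Pe^{\mathrm i\sum_jb_j\eta_j}=0$.

Take a nonzero $\chi_0\ge0$ in $C_c^\infty((0,\infty)^8)$. As in Appendix D, the measure $\mathsf P\chi_0\,db$ has zero image under every $\Phi_z$. Integrating out the overall scale of $b$ gives an invisible function $\sigma$.

Let $E$ and $O$ be the sums of the weights with even and odd indices. Then
$$\Theta(b):=\varrho^{-4}\,\mathbb E\operatorname{Re}(U_1+\mathrm iU_2)^4=\frac{E-O}{E+O},\qquad \mathsf P\Theta=2(\partial_E^2-\partial_O^2)\Theta=-\frac8{(E+O)^2}.$$
Hence $\int\Theta\,\mathsf P\chi_0\,db\ne0$, and $\nu_\sigma$ has a nonzero moment of order four. ∎

### E.2 Regular solvers

Use the points $\frac R{4D}(j,k,0,\dots,0)$ with $0\le j,k\le D$, and let $K$ be the unit cube in the parameter $\ell$. Let $\mathfrak m$ be the vector of planar moments of $\nu_\ell$ of orders $1,\dots,D$.

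Monomials of degree at most $D$ are linearly independent on this grid. So $\mathfrak m$ covers an open set as $\ell$ ranges over $K$. Consequently $\|\cdot\|_{L^2(K)}$ is a norm on the finite-dimensional space $\mathcal R$ of complex polynomials in $\mathfrak m$ of degree at most $D$.

**Expansion.** Fix $t$ and $|y|\le1$, and take $\theta=(1,0,\dots,0)$ in (13). Let $N$ be large enough that $\varepsilon R\le1$. By (1), the scaled answers are $G_i=g_\varepsilon(\tau_i,z_i)$, where
$$g_s(\tau,z)=\nabla_z\log\int e^{sz\cdot u-s^2\tau|u|^2/2}\,\nu_\ell(du).$$

Keep the rules $Z_i$ and $\Psi$ fixed, and replace $g_\varepsilon$ by $g_s$ for $0\le s\le\varepsilon$. This defines a function $\hat\psi_\ell(s)$. Define $\psi_\ell(s)$ by replacing $\varepsilon$ with $s$ in (13).

The support is bounded, so all derivatives of a tilted mean with respect to the tilt parameters are uniformly bounded. By regularity and the chain rule, $\hat\psi_\ell(s)$ and $\psi_\ell(s)$ have uniformly bounded derivatives up to order $D+1$. Thus
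$$\hat\psi_\ell(\varepsilon)-\psi_\ell(\varepsilon)=\hat\Pi(\mathfrak m)-\Pi(\mathfrak m)+O(\varepsilon^{D+1}), \tag{16}$$
where $\hat\Pi$ and $\Pi$ are the Taylor polynomials of degree $D$ at $s=0$, evaluated at $s=\varepsilon$. Both belong to $\mathcal R$, because the coefficient of $s^j$ involves only products of moments whose orders sum to $j$.

**A separating functional.** For $\kappa=(\kappa_0,\dots,\kappa_{2p})$, put
$$\phi(x)=\sum_{j=0}^{2p}\kappa_j\frac{x^{j+a+1}}{j+a+1},\qquad e_*=(1,\mathrm i,0,\dots,0).$$
Define formal moments $\mathfrak m(\kappa)$ as the derivatives at zero of $z\mapsto\exp\phi(e_*\cdot z)$, with the dot product extended bilinearly. These moments are polynomials in $\kappa$. Define a linear functional on $\mathcal R$ by
$$\Lambda f=\det\big(\partial_{\kappa_{j+k}}\big)_{j,k=0}^p\,f(\mathfrak m(\kappa))\Big|_{\kappa=0}.$$

With these moments, $\psi_\ell(s)$ becomes $e^{-1/2}e^{\phi(\mathrm is)}$. Moreover,
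$$\det(\partial_{\kappa_{j+k}})\,e^{\phi(x)}\Big|_{\kappa=0}=x^D\det\Big(\frac1{j+k+a+1}\Big)_{j,k=0}^p .$$
The last determinant is a nonzero Cauchy determinant. Hence $|\Lambda\Pi|=c\,\varepsilon^D$ with $c>0$.

**The functional annihilates $\hat\Pi$.** The function $\exp\phi(e_*\cdot z)$ is harmonic, so the formal expectation of every polynomial multiple of $|u|^2$ is zero. As a formal series in $s$, the answer therefore becomes
$$g_s(\tau,z)=s\,\phi'(s\,e_*\cdot z)\,e_*,$$
which does not depend on $\tau$.

For any $x_1,\dots,x_q$, with $x_1=0$ if $a=1$, we have
$$\det(\partial_{\kappa_{j+k}})\,e^{\sum_i\eta_i\phi'(x_i)}=\det\Big(\sum_i\eta_ix_i^{j+k+a}\Big)_{j,k=0}^p\,e^{\sum_i\eta_i\phi'(x_i)}=0,$$
since the matrix has rank at most $p$. Differentiating in $\eta$ at zero shows that $\Lambda$ annihilates the coefficients of $s^0,\dots,s^D$ in every product
$$\prod_{i=1}^qg_s(\tau_i,z_i)^{\alpha_i}. \tag{17}$$
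Here the $\alpha_i$ are multi-indices and the nodes are fixed, with $z_1=0$ if $a=1$. It follows that $\Lambda$ also annihilates all derivatives of these coefficients with respect to the nodes $(\tau_i,z_i)$, $i\ge2$.

Now fix the seed and work modulo $s^{D+1}$. Every $G_i$ is $O(s)$, so $\Psi$ can be replaced by a polynomial in $G_1,\dots,G_q$. In each monomial, substitute
$$G_q^{\alpha}=\sum_{|\iota|\le D}\frac1{\iota!}\,\partial^\iota[g_s^\alpha](Z_q(0))\,\big(Z_q(G_1,\dots,G_{q-1})-Z_q(0)\big)^\iota ,$$
where $\iota$ is a multi-index. Expand the last factor as a polynomial in $G_1,\dots,G_{q-1}$, and repeat for $G_{q-1},\dots,G_1$. The first node does not depend on any answer, so it is never differentiated.

This expresses $\Psi$ as a finite combination of node derivatives of products (17), with coefficients independent of $\mathfrak m$. Averaging over the seed gives $\Lambda\hat\Pi=0$.

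**Completion of the proof.** The functional $\Lambda$ is bounded on the finite-dimensional normed space $\mathcal R$. Therefore
$$\|\hat\Pi-\Pi\|_{L^2(K)}\ge c'\,|\Lambda(\hat\Pi-\Pi)|\ge c''\varepsilon^D.$$
By (16) and (13), $\int_Kk_{t,y}\,d\ell\ge c\,\varepsilon^{2D}$ for all large $N$, uniformly in $t$ and $|y|\le1$. Inequality (12) then gives the claimed bound. ∎
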